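\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\oPi}{\overline{\Pi}}

\begin{document}
\title[Hybrid dividend strategies beyond the dual model]{Hybrid continuous and periodic dividends beyond the dual model: sharp cost thresholds and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez and Yamazaki \cite{PY} solved the dividend problem with periodic (Poissonian) and continuous payments for a profitable spectrally positive L\'evy process. A hybrid barrier strategy is optimal for every discount rate $q$, decision rate $r$ and cost ratio $\beta$, and continuous dividends are useless when $\beta\le\rho:=r/(q+r)$. We show that the first statement characterizes the dual model: an integrable L\'evy process has this property if and only if it has no negative jumps and a nonnegative mean. We then determine how much of the second statement survives negative jumps when the mean is nonnegative. It holds for $\beta\le 3\rho/4$ if the downward jump tail is log-convex, and for $\beta\le\kappa\rho$ if there are no positive jumps, where
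$\kappa=\min_{t>0}(t+e^{-t})(t-1+e^{-t})/t^2\approx0.4704$.
Neither constant can be increased, and no positive constant works for all processes. For exponential claims we give the optimal strategy explicitly in the range of $\beta<\rho$ where continuous dividends are useful.

\medskip\noindent AMS 2010 Subject Classifications: 60G51, 93E20, 91B30
\end{abstract}
\maketitle

\section{Introduction}

Consider a company that can pay dividends in two ways. At the arrival times of a Poisson process of rate $r$, a unit paid out is worth $1$ to the shareholders. At any time, a unit paid out is worth $\beta$. With discount rate $q$, a unit held until the next Poisson time is worth $\rho=r/(q+r)$ if ruin is ignored. One therefore expects payments of the second, \emph{continuous}, kind to be used exactly when $\beta>\rho$, and then only at high surplus.

Avanzi et al.\ \cite{ATW} introduced this problem and solved it for Brownian motion. P\'erez and Yamazaki \cite{PY} confirmed the expected picture for every spectrally positive L\'evy process with finite positive mean that is not a subordinator. A \emph{hybrid barrier strategy} is always optimal, and it is purely periodic when $\beta\le\rho$. No condition on the shape of the L\'evy measure is needed.

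In this paper, we ask how far these conclusions extend to a general L\'evy process with finite mean $\mu$. Let $\beta_*\le\rho$ be the largest cost ratio at which continuous dividends add nothing to the value function. Our results are as follows.
\begin{enumerate}
\item If $\beta_*<\beta<\rho$, no hybrid barrier strategy is optimal, even if the barriers may depend on the initial surplus (Proposition \ref{prop_fail}).

\item This interval is nonempty for \emph{every} process with negative jumps once $q$ is large enough, whatever the value of $r$. If the negative jumps have no exponential moment, it is nonempty for all $q$ and $r$ (Theorem \ref{thm_gap}). Consequently, hybrid barrier strategies are optimal for all $(q,r,\beta)$ if and only if there are no negative jumps and $\mu\ge0$ (Theorem \ref{thm_converse}).

\item For $\mu\ge0$, we find the infimum of $\beta_*/\rho$ over all $q,r$ and all processes in a given class (Theorems \ref{thm_lower} and \ref{thm_sharp}). The first line of the table is the case of \cite{PY}.
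\begin{center}\smallskip
\begin{tabular}{l|c|l}
Class & $\inf\beta_*/\rho$ & Approached by\\ \hline
No negative jumps & $1$ & every process\\
Log-convex downward jump tail & $3/4$ & exponential claims\\
No positive jumps & $\kappa\approx0.4704$ & constant claims\\
No restriction & $0$ & simple random walks
\end{tabular}\smallskip
\end{center}
In the two middle classes, the same constants are the exact fractions of the optimal value that periodic dividends alone guarantee at $\beta=\rho$. After multiplication by $\rho$, they also give sharp guarantees relative to de Finetti's classical value.

\item For exponential claims and $\mu>0$, we compute $\beta_*$ and solve the problem for $\beta_*<\beta<\rho$ (Theorem \ref{thm_exp}). Continuous dividends are then paid only at \emph{low} surplus.
\end{enumerate}
All our counterexamples have $\beta<\rho$. We make no claim about the form of the optimal strategy for $\beta\ge\rho$ when there are negative jumps.

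Barrier strategies are known to fail in the classical problem for particular claim distributions \cite{AM}. The failure found here is of a different kind. For a spectrally negative process with a completely monotone L\'evy density, a barrier strategy is optimal both in the purely continuous problem \cite{Loeffen} and in the purely periodic problem \cite{NPYY}. By (2), combining the two kinds of payment destroys this structure for suitable parameters, for every such process that is integrable and has jumps.

The closest earlier work is that of Avanzi et al.\ \cite{ALW}. They treat Brownian motion with fixed costs, and find liquidation strategies that are not of barrier type when $\mu<0$. The observation that a lower bound on the slope of the periodic value function makes continuous dividends useless appears there and in \cite[Section 8.1]{PY}. Miao \cite{Miao} recently characterized exponential claims, among laws with increasing hazard, by barrier optimality in a renewal model with one kind of dividend. We know of no earlier converse for the hybrid problem, and of no earlier occurrence of the thresholds in (3).

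Our method does not require the optimal periodic strategy to be known. The Wiener--Hopf factorization bounds the slope of the periodic value function in terms of the law of the running infimum. The constant $\kappa$ then comes from two martingales associated with the process reflected at its supremum.

Section \ref{sec_problem} sets up the problem and Section \ref{sec_ver} gives a verification lemma. Section \ref{sec_crit} studies $\beta_*$. The converse is proved in Section \ref{sec_conv} and the sharp bounds in Section \ref{sec_sharp}. Section \ref{sec_exp} treats exponential claims and ends with a numerical example. Two auxiliary proofs are placed in the appendices.

\section{Problem formulation}\label{sec_problem}

\subsection{L\'evy processes}
Let $X$ be a L\'evy process with Gaussian coefficient $\sigma$ and L\'evy measure $\Pi$. Its law when $X(0)=x$ is $\p_x$, and $\p:=\p_0$. Throughout we assume that
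\[
\E|X(1)|<\infty,
\]
and we write $\mu:=\E X(1)$ and $\oPi(y):=\Pi(-\infty,-y)$ for $y>0$. The generator is
\[
\mathcal Lw(x)=\mu w'(x)+\frac{\sigma^2}2w''(x)+\int_\R\big[w(x+z)-w(x)-zw'(x)\big]\Pi(\diff z).
\]

Given $q,r>0$, put $\delta:=q+r$ and $\rho:=r/\delta$. Let $\ee$ be an independent exponential time of rate $\delta$. Under $\p$, define
\[
I:=-\inf_{t\le\ee}X(t),\qquad S:=X(\ee)+I,\qquad X^*:=\sup_{t\le \ee}|X(t)|,\qquad F(x):=\p(I\le x).
\]
By the Wiener--Hopf factorization \cite[Chapter 6]{K}, $I$ and $S$ are independent, and $S$ has the law of $\sup_{t\le\ee}X(t)$. Also,
\begin{equation}\label{mean}
\E S-\E I=\mu/\delta .
\end{equation}
The following estimates are proved in Appendix \ref{app_est}.

\begin{lemma}\label{lem_est}
There is a constant $C$, depending only on $X$, such that for all $\delta,y>0$,
\begin{equation}\label{upper}
\E S\le \frac C\delta+\sqrt{\frac C\delta},\qquad \E(X^*-y)^+\le\frac C\delta\Big(1+\frac1y\Big).
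\end{equation}
Moreover, for $x\ge0$ and $\varepsilon>0$,
\begin{equation}\label{lower}
\E(I-x)^+\ge\frac\varepsilon\delta\,\oPi(x+2\varepsilon)\,\p(X^*\le\varepsilon),
\end{equation}
and $\p(X^*\le\varepsilon)$ is positive and nondecreasing in $\delta$.
\end{lemma}

\subsection{Problem}
Let $N^r$ be an independent Poisson process of rate $r$ with arrival times $T(1)<T(2)<\cdots$, called \emph{decision times}. We use the augmented filtration of $(X,N^r)$.

A strategy $\pi$ is a pair $(L_c,L_p)$. The continuous dividends $L_c$ form an adapted, nondecreasing, right-continuous process with $L_c(0-)=0$; lump sums are allowed. The periodic dividends are $L_p(t)=\int_{[0,t]}\nu\,\diff N^r$ with $\nu$ predictable. The surplus is $U:=X-L_c-L_p$, and ruin occurs at $\eta:=\inf\{t>0:U(t)<0\}$. For $t\le\eta$ we require
\[
0\le\nu(t)\le U(t-),\qquad \Delta(L_c+L_p)(t)\le\big(U(t-)+\Delta X(t)\big)^+ .
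\]
For $\beta\ge0$ and $x\ge0$, the expected net present value (NPV) and the value function are
\[
v_\pi(x):=\E_x\int_{[0,\eta]}e^{-qt}\big(\beta\,\diff L_c(t)+\diff L_p(t)\big),\qquad v^\beta(x):=\sup_\pi v_\pi(x).
\]
These are finite, because the dividends paid up to a time $t\le\eta$ are at most $\sup_{s\le t}X(s)$. Note that $v^1$ is the value function of de Finetti's classical problem. We write $u$ for the supremum of $v_\pi$ over \emph{periodic} strategies, meaning those with $L_c\equiv0$.

In \cite{PY}, $\nu$ is taken to be c\`agl\`ad. The verification argument there uses only its predictability, so the results of \cite{PY} hold in the present class.

\subsection{Hybrid barrier strategies}
Let $0\le a\le b\le\infty$ with $a<\infty$. The strategy $\pi_{a,b}$ reflects the surplus at $b$ by continuous dividends, and at each decision time pays the excess over $a$ as a periodic dividend. Its expected NPV is $v_{a,b}$. The family includes the pure periodic ($b=\infty$) and pure continuous ($a=b$) barrier strategies.

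\section{Sufficient conditions for optimality}\label{sec_ver}

For a function $f$ on $[0,\infty)$, let
\[
\M f(x):=\sup_{0\le y\le x}\{x-y+f(y)\}.
\]
The next lemma is a standard variant of \cite[Lemma 4.1]{PY}.

\begin{lemma}\label{lem_ver}
Let $w:\R\to[0,\infty)$ be $C^2$ with $w'$ and $w''$ bounded. If
\[
w'\ge\beta\quad\text{and}\quad(\mathcal L-\delta)w+r\M w\le0\qquad\text{on }[0,\infty),
\]
then $v^\beta\le w$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-qt}w(U(t))$ up to $t\wedge\eta$, where $U(s-)\ge0$. The processes $X$ and $N^r$ do not jump together, and a lump sum of $L_c$ moves the surplus within $[0,\infty)$. Since $w'\ge\beta$, the terms involving $L_c$ contribute at most $-\beta\int e^{-qs}\diff L_c(s)$. Compensating the jumps of $X$ and $N^r$ gives
\begin{multline*}
e^{-q(t\wedge\eta)}w(U(t\wedge\eta))+\int_{[0,t\wedge\eta]}e^{-qs}(\beta\,\diff L_c+\diff L_p)\\
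\le w(x)+M(t)+\int_0^{t\wedge\eta}e^{-qs}\big[(\mathcal L-\delta)w+r\M w\big](U(s-))\,\diff s,
\end{multline*}
where $M$ is a local martingale starting at zero. The last integral is nonpositive and $w\ge0$. Localization and monotone convergence give $v_\pi(x)\le w(x)$.
\end{proof}

We shall apply the lemma to mollified functions. For $f$ on $[0,\infty)$, extended by zero to $(-\infty,0)$, write
\[
f_\varepsilon(x):=\int f(x+y)\varphi_\varepsilon(y)\,\diff y,
\]
where $\varphi_\varepsilon$ is a smooth probability density supported in $(\varepsilon,2\varepsilon)$. If $f(x)-\rho x$ is bounded on $[0,\infty)$, then $f_\varepsilon$ is smooth with bounded first and second derivatives. Directly from the definitions,
\begin{equation}\label{Mmoll}
\M f_\varepsilon\le(\M f)_\varepsilon\quad\text{on }[0,\infty).
\end{equation}

\section{The critical cost ratio}\label{sec_crit}

\subsection{The periodic problem}
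Define the nondecreasing function
\begin{align}
\Lambda(x):=\E[x-I+S;\,I\le x]&=\int_0^xF(y)\,\diff y+\E S\cdot F(x)\label{Lam1}\\
&=x+\frac\mu\delta+\E(I-x)^+-\E S\cdot\p(I>x),\label{Lam2}
\end{align}
where the last line uses \eqref{mean}. The fixed point argument below is the usual one for dividends in random discrete time; compare \cite{ABT}.

\begin{lemma}\label{lem_u}
The function $u$ is nonnegative, nondecreasing and right-continuous, and $u(x)-\rho x$ is bounded. It is the only such function satisfying
\begin{equation}\label{fix}
u(x)=\rho\,\E\big[\M u(x-I+S);\,I\le x\big],\qquad x\ge0.
\end{equation}
It is attained by a periodic strategy whose payments are a Borel function of the current surplus.
\end{lemma}

\begin{proof}
Functions $f$ with the listed properties form a complete metric space under the uniform distance. For such $f$, the function $g_f(x):=\M f(x)-x=\sup_{y\le x}\{f(y)-y\}$ is nonnegative, nondecreasing, right-continuous and bounded. Hence, by \eqref{Lam2}, the operator
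\[
\mathcal Kf(x):=\rho\,\E[\M f(x-I+S);I\le x]=\rho\Lambda(x)+\rho\,\E[g_f(x-I+S);I\le x]
\]
maps the space into itself. It is a contraction with constant $\rho$. Let $f$ be its fixed point.

Discounting at rate $q$ up to $T(1)$ amounts to replacing $T(1)$ by $\ee$ and multiplying by $\rho$. So for any periodic strategy, induction on $n$ gives
\[
f(x)\ge\E_x\Big[\sum_{i\le n}e^{-qT(i)}\nu(T(i))1_{\{T(i)\le\eta\}}+e^{-qT(n)}f(U(T(n)))1_{\{T(n)\le\eta\}}\Big].
\]
Thus $f\ge u$. Equality holds in the display if a surplus $z$ is always reduced to the smallest maximizer of $f(y)-y$ on $[0,z]$. This maximizer exists by upper semicontinuity. It is nondecreasing in $z$, and it is bounded because $f(y)-y\to-\infty$. The last term in the display therefore vanishes as $n\to\infty$, and $f=u$.
\end{proof}

Write $g:=g_u$. Let $y_*$ maximize $u(y)-y$ over $[0,\infty)$, and set $\bar g:=g(y_*)$ and $m:=u(y_*)=y_*+\bar g$. Then $g$ is nondecreasing, $g(0)=u(0)$, $g=\bar g$ on $[y_*,\infty)$, and
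\begin{equation}\label{dec}
u(x)=\rho\Lambda(x)+\rho\,\E[g(x-I+S);\,I\le x].
\end{equation}
Taking $x=y_*$ in \eqref{fix} gives $m\le\rho\,\E(m+X(\ee))^+$. We bound $(m+X(\ee))^+$ first by $m+S$, and then by $m+X(\ee)+(X^*-m)^+$. With \eqref{upper}, this yields
\begin{equation}\label{mbound}
m\le\frac rq\,\E S,\qquad\text{and}\qquad qm\le|\mu|+C+\frac Cm\quad\text{if }m>0.
\end{equation}

\subsection{When continuous dividends are useless}
Define
\[
\beta_*:=\inf_{0\le x<y}\frac{u(y)-u(x)}{y-x}\in[0,\rho].
\]
The last term in \eqref{dec} is nondecreasing in $x$. Hence
\begin{equation}\label{slope}
\beta_*\ge\rho\operatorname*{ess\,inf}_{x>0}\Lambda'(x),\qquad\text{where }\Lambda'=F+\E S\cdot F'\ \text{a.e.}
\end{equation}

\begin{proposition}\label{prop_crit}
We have $v^\beta\equiv u$ if and only if $\beta\le\beta_*$. If $\beta>\beta_*$, then $u\ge(\beta_*/\beta)v^\beta$.
\end{proposition}

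\begin{proof}
An initial lump sum shows that $v^\beta(y)\ge v^\beta(x)+\beta(y-x)$ for $y>x$. So $v^\beta\equiv u$ implies $\beta\le\beta_*$.

Conversely, let $\beta\le\beta_*$. Then $u_\varepsilon'\ge\beta$ on $[0,\infty)$. Equation \eqref{fix} says that
\[
u(z)=r\,\E_z\int_0^{\tau}e^{-\delta t}\M u(X(t))\,\diff t,\qquad\tau:=\inf\{t\ge0:X(t)<0\}.
\]
Under $\p$, let $\zeta:=\inf\{t:|X(t)|>\varepsilon\}$. For $z>\varepsilon$, the strong Markov property gives
\[
u(z)=\E\Big[e^{-\delta(t\wedge\zeta)}u(z+X(t\wedge\zeta))+r\int_0^{t\wedge\zeta}e^{-\delta s}\M u(z+X(s))\,\diff s\Big].
\]
Put $z=x+y$ with $x\ge0$, integrate against $\varphi_\varepsilon(y)\diff y$, and differentiate at $t=0$ using Dynkin's formula. We obtain $(\mathcal L-\delta)u_\varepsilon+r(\M u)_\varepsilon=0$ on $[0,\infty)$. By \eqref{Mmoll} and Lemma \ref{lem_ver}, $v^\beta(x)\le u_\varepsilon(x)\le u(x+2\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $v^\beta=u$.

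Finally, for $\beta>\beta_*$, comparing the payoffs of each strategy gives $(\beta_*/\beta)v^\beta\le v^{\beta_*}=u$.
\end{proof}

\subsection{Failure of hybrid barrier strategies}

\begin{proposition}\label{prop_fail}
If $\beta_*<\beta<\rho$, there are arbitrarily large $x$ such that $v_{a,b}(x)<v^\beta(x)$ for every pair $(a,b)$.
\end{proposition}

\begin{proof}
The process $X$ is not nondecreasing, since otherwise $I=0$ and \eqref{slope} gives $\beta_*=\rho$. So $I$ has unbounded support.

(i) We first show that $u(x)<v^\beta(x)$ for arbitrarily large $x$. Choose $y<z$ with $u(z)<u(y)+\beta(z-y)$. As $u$ is nondecreasing, there is an interval $J=(z',z)$ with $z'>y$ such that
\[
u(\xi)<u(y)+\beta(\xi-y),\qquad\xi\in J.
\]
For any $K>0$, the event $\{S<z',\,I>K\}$ has positive probability. On this event, $\{x:x+X(\ee)\in J\}=J+I-S$ is an interval contained in $(I,\infty)$. By Fubini's theorem, there are $x>K$ and $t>0$ such that the event
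\[
E:=\Big\{X(t)\in J,\ \inf_{s\le t}X(s)\ge0,\ T(1)>t\Big\}
\]
has positive $\p_x$-probability. Follow the strategy of Lemma \ref{lem_u}, but on $E$ pay $X(t)-y$ as a continuous dividend at time $t$ and then resume that strategy. By the Markov property, this earns strictly more than $u(x)$.

Fix such an $x$. Since $v_{a,\infty}\le u$, the case $b=\infty$ is settled. Choose $b_0>0$ with $\rho\,\p(2X^*\le b_0)>\beta$.

(ii) Suppose $b<b_0$. For $x\ge b_0$ we have $v_{a,b}(x)\le\beta(x-b_0)+v^\beta(b_0)$. Since $\beta<\rho$, this is less than $u(x)$ if $K$ was chosen large enough, uniformly in $(a,b)$.

(iii) Suppose $b_0\le b<\infty$. If $X$ is nonincreasing and $x\le b$, then $\pi_{a,b}$ is a periodic strategy and (i) applies. Assume that we are not in this case.

Let $L^b(t):=\sup_{s\le t}(X(s)-b)^+$, and let $\eta^b$ be the ruin time of $X-L^b$. Up to $T(1)$, the strategy $\pi_{a,b}$ pays $L^b$. Modify it by paying nothing before $T(1)$. If $T(1)\le\eta^b$, add $L^b(T(1))$ to the first periodic dividend and then copy $\pi_{a,b}$; otherwise never pay. The expected NPV changes by
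\[
\E_x\int_{[0,\eta^b]}\Big(r\int_t^{\eta^b}e^{-\delta s}\diff s-\beta e^{-\delta t}\Big)\diff L^b(t)
=\big(\rho\,\p_b(\ee<\eta^b)-\beta\big)\,\E_x\int_{[0,\eta^b]}e^{-\delta t}\diff L^b(t).
\]
Here we used the strong Markov property and the fact that $X-L^b=b$ for $\diff L^b$-a.e.\ $t$. The first factor is positive because $\p_b(\ee<\eta^b)\ge\p(2X^*\le b)$. The second is positive if $x>b$. It is also positive if $x\le b$, because then $X$ is not nonincreasing, so $\p(I<x,\,S>b)>0$ and $X$ can exceed $b$ before going below zero. Hence $\pi_{a,b}$ is not optimal at $x$.
\end{proof}

\section{A characterization of the dual model}\label{sec_conv}

The equality $\beta_*=\rho$ forces the tail of $I$ to decay at a definite rate.

\begin{lemma}\label{lem_tail}
If $\beta_*=\rho$, then for every $\ell\ge\E S+m$,
\begin{equation}\label{tail}
\E(I-x)^+\le\ell\,\p(I>x-\ell),\qquad x\ge0.
\end{equation}
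\end{lemma}

\begin{proof}
The function $u(x)/\rho-x$ is nondecreasing. By \eqref{Lam2} and \eqref{dec}, it tends to $\mu/\delta+\bar g$, and it is at least
\[
\frac\mu\delta+\E(I-x)^+-\E S\cdot\p(I>x)+\bar g\,\p(I\le x-y_*).
\]
Hence $\E(I-x)^+\le\E S\cdot\p(I>x)+\bar g\,\p(I>x-y_*)$. Now use $\bar g\le m$ and $y_*\le m$.
\end{proof}

\begin{theorem}\label{thm_gap}
We have $\beta_*<\rho$ in each of the following cases.
\begin{enumerate}
\item $X$ has negative jumps, $r>0$ is arbitrary, and $q$ exceeds a constant depending only on $X$.
\item $\int_{(-\infty,-1)}e^{\theta|z|}\Pi(\diff z)=\infty$ for every $\theta>0$, and $q,r>0$ are arbitrary.
\item $X$ has no negative jumps, $\mu<0$, and $q,r>0$ are arbitrary.
\end{enumerate}
In each case, no hybrid barrier strategy is optimal for any $\beta\in(\beta_*,\rho)$.
\end{theorem}

\begin{proof}
(1) Fix $\varepsilon>0$ with $\oPi(5\varepsilon)>0$. By \eqref{upper} and the second bound in \eqref{mbound}, $\ell:=\E S+m$ tends to zero as $q\to\infty$, uniformly in $r$. Take $q\ge1$ so large that $\ell\le\varepsilon$, and suppose $\beta_*=\rho$. Then \eqref{lower}, \eqref{tail} at $x=3\varepsilon$, and \eqref{upper} give
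\[
\frac\varepsilon\delta\,\oPi(5\varepsilon)\,\p(X^*\le\varepsilon)\le\E(I-3\varepsilon)^+\le\ell\,\p(X^*>2\varepsilon)\le\frac{\ell\,C}{\delta\varepsilon}\Big(1+\frac1\varepsilon\Big).
\]
The factor $1/\delta$ cancels, and $\p(X^*\le\varepsilon)$ is bounded away from zero for $\delta\ge1$. So $\ell$ is bounded below by a positive constant depending only on $X$. This is impossible for large $q$.

(2) Suppose $\beta_*=\rho$, and fix $\ell>\E S+m$. Put $H(x):=\E(I-x)^+=\int_x^\infty\p(I>y)\diff y$. By \eqref{tail},
\[
H(x)\le\int_{x-2\ell}^{x-\ell}\p(I>y)\,\diff y\le H(x-2\ell)-H(x),\qquad x\ge0.
\]
Thus $H(x)\le H(x-2\ell)/2$, and $H$ decays exponentially. By \eqref{lower}, so does $\oPi$, contrary to the hypothesis.

(3) Here $I$ is exponentially distributed, so \eqref{mean} and \eqref{Lam2} give $\Lambda(x)=x+(\mu/\delta)F(x)$. The function $f:=\rho\Lambda$ satisfies $f(0)=0$ and $f(x)\le x$. Hence $\M f(x)=x$, and $f$ solves \eqref{fix}. Therefore $u=f$, and $u(x)-\rho x$ is strictly decreasing.

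The final assertion is Proposition \ref{prop_fail}.
\end{proof}

\begin{theorem}\label{thm_converse}
For an integrable L\'evy process $X$, the following are equivalent.
\begin{enumerate}
\item For all $q,r,\beta>0$, some hybrid barrier strategy is optimal for every initial surplus.
\item For all $q,r,\beta>0$ and $x\ge0$, some hybrid barrier strategy is optimal at $x$.
\item $X$ has no negative jumps and $\mu\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Theorem \ref{thm_gap} and Proposition \ref{prop_fail} show that (2) implies (3).

Assume (3). If $\mu>0$ and $X$ is not a subordinator, then (1) is the result of \cite[Theorem 7.1 and Section 8]{PY}. It remains to treat subordinators and the case $\mu=0$.

Let $\gamma:=\beta\vee\rho$ and $w(x):=\gamma(x+\mu/q)+\varepsilon$ on $[0,\infty)$, where $\varepsilon>0$. Extend $w$ to $\R$ as Lemma \ref{lem_ver} requires. Since there are no negative jumps,
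\[
(\mathcal L-\delta)w(x)+r\M w(x)=\big(r(1-\gamma)^+-q\gamma\big)x-q\varepsilon\le0,\qquad x\ge0.
\]
Hence $v^\beta(x)\le\gamma(x+\mu/q)$. For a subordinator, $\pi_{0,0}$ earns $\beta(x+\mu/q)$ and $\pi_{0,\infty}$ earns $\rho(x+\mu/q)$. For $\mu=0$, they earn at least $\beta x$ and $\rho\Lambda(x)=\rho x$, respectively. So one of the two is optimal.
\end{proof}

\begin{remark}
The theorem of \cite{PY} is also unstable. Take any process covered there, and subtract an independent compound Poisson process with integrable Pareto jumps and an arbitrarily small rate. By Theorem \ref{thm_gap}(2), for \emph{every} $q$ and $r$ there is then an interval of $\beta$ on which no hybrid barrier strategy is optimal.
\end{remark}

\section{Sharp lower bounds for the critical ratio}\label{sec_sharp}

In this section we assume $\mu\ge0$. If there are no negative jumps, then $I$ is exponential or zero, so $\Lambda(x)=x+(\mu/\delta)F(x)$ and $\beta_*=\rho$ by \eqref{slope}. We consider two other classes, each with its own constant $k$:
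\begin{enumerate}
\item[(A)] $X$ has no positive jumps, and $\displaystyle k=\kappa:=\min_{t>0}\frac{(t+e^{-t})(t-1+e^{-t})}{t^2}$;
\item[(B)] $\oPi$ is log-convex on $(0,\infty)$, the positive jumps are arbitrary, and $k=3/4$.
\end{enumerate}
The quotient in (A) tends to $1/2$ at zero and to $1$ at infinity. Its minimum $\kappa\approx0.4704$ is attained at $t\approx0.41$. Class (B) includes all completely monotone downward L\'evy densities.

\subsection{Review on scale functions}
Suppose $X$ has no positive jumps and does not have monotone paths. Let $\psi(\theta):=\log\E e^{\theta X(1)}$, and let $\Phi$ be the positive root of $\psi=\delta$. The scale function $W$ is determined by $\int_0^\infty e^{-\theta x}W(x)\diff x=1/(\psi(\theta)-\delta)$ for $\theta>\Phi$. Put $\overline W(x):=\int_0^xW(y)\diff y$. By \cite[Chapter 8]{K},
\begin{equation}\label{WH}
\E S=\frac1\Phi,\qquad F(x)=\frac\delta\Phi W(x)-\delta\overline W(x).
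\end{equation}

Let $\overline X$ be the running supremum and $Y:=\overline X-X$. Fix $x>0$ at which $W$ is differentiable, and let $\zeta:=\inf\{t:Y(t)>x\}$. Then
\begin{equation}\label{refl}
\begin{gathered}
\E e^{-\delta\zeta}=1+\delta\overline W(x)-\delta\frac{W(x)^2}{W'(x)},\qquad
\E\int_0^\zeta e^{-\delta t}\diff\overline X(t)=\frac{W(x)}{W'(x)},\\
\E e^{-\delta\zeta-\Phi Y(\zeta)}=1-\Phi\frac{W(x)}{W'(x)}.
\end{gathered}
\end{equation}
The first and third identities are cases of \cite[Theorem 1]{AKP}; see also \cite[Theorem 8.10]{K}. The second is \cite[(3.13)]{APP}. It also follows from the third, because $e^{-\delta t-\Phi Y(t)}+\Phi\int_0^te^{-\delta s}\diff\overline X(s)$ is a martingale.

\subsection{The lower bounds}

\begin{lemma}\label{lem_A}
Under {\rm(A)}, $\Lambda'\ge\kappa$ a.e.
\end{lemma}

\begin{proof}
If $X$ has monotone paths, it is a nonnegative drift and $\Lambda'=1$. Otherwise fix $x$ as above and omit it from the notation. By \eqref{Lam1} and \eqref{WH},
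\[
\Lambda'=\frac{\delta W'}{\Phi^2}-\delta\overline W.
\]
Put $z:=\Phi W/W'$ and $\alpha:=\p(\zeta<\ee)=\E e^{-\delta\zeta}>0$. The third identity in \eqref{refl} shows that $z\le1$. Together with the first, this gives
\begin{equation}\label{step1}
\Lambda'=\frac1{z^2}\cdot\frac{\delta W^2}{W'}-\delta\overline W\ge\frac1{z^2}\Big(\frac{\delta W^2}{W'}-\delta\overline W\Big)=\frac{1-\alpha}{z^2}.
\end{equation}

The second identity says that $\E\overline X(\zeta\wedge\ee)=z/\Phi$. By optional stopping, $\E X(\zeta\wedge\ee)=\mu\,\E(\zeta\wedge\ee)\ge0$. Therefore
\[
\E[Y(\zeta);\zeta<\ee]\le\E Y(\zeta\wedge\ee)\le z/\Phi.
\]
Applying Jensen's inequality conditionally on $\{\zeta<\ee\}$, we get
\[
1-z=\E\big[e^{-\Phi Y(\zeta)};\zeta<\ee\big]\ge\alpha e^{-z/\alpha}.
\]
With $t:=z/\alpha$, this reads $1/z\ge1+e^{-t}/t$. Substituting in \eqref{step1},
\[
\Lambda'\ge\frac1z\Big(\frac1z-\frac1t\Big)\ge\Big(1+\frac{e^{-t}}t\Big)\Big(1-\frac{1-e^{-t}}t\Big)\ge\kappa,
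\]
where we used that both factors are positive.
\end{proof}

\begin{lemma}\label{lem_B}
Under {\rm(B)}, $\Lambda'\ge3/4$ a.e.
\end{lemma}

\begin{proof}
Appendix \ref{app_dfr} shows that $1-F$ is log-convex on $(0,\infty)$. If it vanishes identically, then $\Lambda'=1$. Otherwise, take a point $x$ of differentiability and put $s:=1-F(x)>0$. Since $1-F$ is convex and tends to zero, $F'(x)>0$. Log-convexity gives $1-F(x+y)\ge s\,e^{-yF'(x)/s}$ for $y\ge0$. Hence, by \eqref{mean},
\[
\E S\ge\E I\ge s^2/F'(x).
\]
It follows that $\Lambda'(x)\ge1-s+s^2\ge3/4$.
\end{proof}

These two lemmas, \eqref{slope} and Proposition \ref{prop_crit} give the following.

\begin{theorem}\label{thm_lower}
Suppose that $\mu\ge0$ and that {\rm(A)} or {\rm(B)} holds, with the corresponding constant $k$. Then $\beta_*\ge k\rho$ for all $q,r>0$. Consequently $v^\beta=u$ for $\beta\le k\rho$, and
\[
u(x)\ge\frac{k\rho}\beta\,v^\beta(x),\qquad x\ge0,\ \beta\ge k\rho.
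\]
In particular, $u\ge k\,v^\rho$ and $u\ge k\rho\,v^1$.
\end{theorem}

By \cite{NPYY}, $u$ is attained by a periodic barrier strategy when $X$ is spectrally negative with a completely monotone L\'evy density. So for such processes with $\mu\ge0$, that strategy solves the hybrid problem whenever $\beta\le3\rho/4$.

\subsection{Sharpness}

\begin{theorem}\label{thm_sharp}
\leavevmode
\begin{enumerate}
\item For each of the classes {\rm(A)} and {\rm(B)} and each $k'>k$, there are a Cram\'er--Lundberg process in the class with $\mu>0$, and $q,r>0$, such that
\[
0<u(0)\le\frac{k'\rho}\beta\,v^\beta(0)\qquad\text{for all }\beta>0.
\]
In particular $\beta_*\le k'\rho$, and $k$ cannot be increased in any assertion of Theorem \ref{thm_lower}.
\item For any fixed $q,r>0$, the infimum of $\beta_*$ over compound Poisson processes with $\mu=1$ is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $X$ have premium rate $c>1$, and claims distributed as $Z$ arriving at rate $1$, where $\E Z=1$. Under $\pi_{0,0}$ the premiums are paid out until the first claim, so
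\[
v^\beta(0)\ge\frac{\beta c}{q+1}.
\]
Since $W(0)=1/c$, \eqref{WH} gives $F(0)=\delta/(c\Phi)$. By \eqref{dec} and the first bound in \eqref{mbound},
\[
0<u(0)\le\rho F(0)(\E S+\bar g)\le\rho\cdot\frac\delta{c\Phi}\cdot\frac\delta{q\Phi}.
\]
Fix $t>0$ and choose $q:=t-1+\E e^{-tZ}>0$. As $c\downarrow1$ and $r\downarrow0$, we have $\Phi\to t$, and
\[
\frac{\beta\,u(0)}{\rho\,v^\beta(0)}\le\frac{\delta^2(q+1)}{qc^2\Phi^2}\longrightarrow\frac{q(q+1)}{t^2}.
\]
For $Z\equiv1$ and the minimizing $t$, the limit is $\kappa$. For exponential $Z$ and $t=1$, we have $q=1/2$ and the limit is $3/4$. The bound on $\beta_*$ follows from Proposition \ref{prop_crit}.

(2) Let $X$ jump by $+1$ at rate $\lambda+1$ and by $-1$ at rate $\lambda$, so that $I$ and $S$ are integers. Suppose $f(n+y)\le f(n)+y$ for all integers $n\ge0$ and all $y\in[0,1)$. Then $g_f(n+y)=g_f(n)$, and so
\[
\mathcal Kf(n+y)-\mathcal Kf(n)=\rho yF(n)\le y.
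\]
Iterating from $f(x)=\rho x$ shows that $u$ satisfies the same inequality. Hence $u(y)-u(0)=\rho yF(0)$ on $[0,1)$, and $\beta_*\le\rho F(0)$. Finally, $1-F(0)$ is the smaller root of $(\lambda+1)z^2-(2\lambda+1+\delta)z+\lambda=0$, which tends to $1$ as $\lambda\to\infty$.
\end{proof}

\section{Exponential claims}\label{sec_exp}

We now identify the strategy that replaces the hybrid barrier strategy in the simplest case. Let $X$ have premium rate $c$, and exponential claims $Z$ of mean $1$ arriving at rate $\lambda>0$, with $\mu=c-\lambda>0$. Let $R\in(0,1)$ solve $cR^2+(\delta-\mu)R=\delta$, and put
\[
s:=1-R,\qquad h:=\frac c{q+\lambda}.
\]
Then $\p(I>x)=se^{-Rx}$ and $\E S=cR/\delta$, by \eqref{WH}. The equation for $R$ yields
\begin{equation}\label{ids}
\frac\lambda s=\lambda+\delta+cR,\qquad \frac{\delta s}R+cs=\lambda,\qquad \delta s+\mu R=cR^2,\qquad h\Big(\frac\delta R-r\Big)=c(1-sh).
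\end{equation}
In particular $sh<1$. Note also that $h<1$ if and only if $q>\mu$.

\subsection{The optimal strategy}

\begin{theorem}\label{thm_exp}
If $q\le\mu$, then $\beta_*=\rho$. If $q>\mu$, then $\beta_*=\rho R/(1-sh)<\rho$. In the latter case, for $\beta_*<\beta<\rho$, let $d$ be the unique positive zero of
\[
D(x):=\frac{cR}\delta\big(\beta(1-sh)-\rho R\big)-R(\rho-\beta)x+s\beta(1-h)(1-e^{-x}).
\]
Then the following strategy is optimal. While the surplus exceeds $d$, pay nothing between decision times and pay everything at a decision time. Once the surplus is in $[0,d]$, pay it all as a continuous dividend, and pay out the premiums until the next claim.

With $p(x):=\rho(x+\mu/\delta+\beta h)$ and $A:=\beta(d+h)-p(d)$, the value function is
\begin{equation}\label{wexp}
v^\beta(x)=\begin{cases}\beta(x+h),&0\le x\le d,\\ p(x)+Ae^{-R(x-d)},&x>d.\end{cases}
\end{equation}
\end{theorem}

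\begin{proof}
Write $\beta_1:=\rho R/(1-sh)$. Then $\beta_1<\rho$ if and only if $h<1$.

(i) \emph{A lower bound for $\beta_*$.} Since $g\ge u(0)$, \eqref{dec} gives $u(0)\ge\rho R(\E S+u(0))$. By \eqref{ids},
\[
\E S+u(0)\ge\frac{\E S}{1-\rho R}=\frac h{1-sh}.
\]
Also by \eqref{dec}, $u-\rho(\Lambda+u(0)F)$ is nondecreasing, and
\[
\Lambda'(x)+u(0)F'(x)\ge1+\frac{s(h-1)}{1-sh}e^{-Rx}.
\]
Hence $\beta_*\ge\rho\wedge\beta_1$. This settles the case $q\le\mu$.

(ii) \emph{The variational inequalities.} Let $h<1$ and $\beta_1<\beta<\rho$. The function $D$ is concave, $D(0)>0$ and $D(\infty)=-\infty$. So $d$ is well defined and $D'(d)<0$.

Let $w$ be the right-hand side of \eqref{wexp}, with $w=0$ on $(-\infty,0)$. For $x>0$, $x\ne d$, put
\[
\mathcal Gw(x):=cw'(x)-(\lambda+\delta)w(x)+\lambda\,\E w(x-Z)+r(x+\beta h).
\]
For $x\le d$ we have $\E w(x-Z)=\beta x-\beta(1-h)(1-e^{-x})$. Therefore, on $(0,d)$,
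\[
\mathcal Gw(x)=B(x):=\delta(\rho-\beta)x-\lambda\beta(1-h)(1-e^{-x}).
\]
Regard $p$ as an affine function on $\R$; it satisfies $\mathcal Gp=0$. The last two identities in \eqref{ids} give $A-s\,\E[(w-p)(d-Z)]=D(d)$. The first then gives
\[
\mathcal Gw(x)=-\frac\lambda sD(d)\,e^{-(x-d)}=0,\qquad x>d.
\]
The second identity in \eqref{ids} gives $B+(\delta/R)D=cD'$, so $B(d)=cD'(d)<0$. Since $B$ is convex and $B(0)=0$, we conclude that $\mathcal Gw\le0$.

Comparing $\mathcal Gw$ on the two sides of $d$ shows that $w'(d+)=\beta-D'(d)$. As $0<-D'(d)<\rho-\beta$, we have $\beta<w'(d+)<\rho$. On $(d,\infty)$, $w'$ is monotone with limit $\rho$. Thus $\beta\le w'\le\rho$ a.e.\ on $(0,\infty)$, and $\M w(x)=x+\beta h$. By \eqref{Mmoll},
\[
(\mathcal L-\delta)w_\varepsilon+r\M w_\varepsilon\le(\mathcal Gw)_\varepsilon\le0\quad\text{on }[0,\infty).
\]
Lemma \ref{lem_ver} and the limit $\varepsilon\downarrow0$ give $v^\beta\le w$.

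(iii) \emph{Attainment.} From $x\le d$, the stated strategy earns $\beta(x+h)$. For $x>d$, let $\theta:=\inf\{t:X(t)\le d\}$. Since $\mathcal Gw=0$ on $(d,\infty)$, Dynkin's formula gives
\[
w(x)=\E_x\Big[e^{-\delta\theta}w(X(\theta))1_{\{\theta<\infty\}}+r\int_0^\theta e^{-\delta t}(X(t)+\beta h)\,\diff t\Big].
\]
The right-hand side is the expected NPV of the strategy, so $v^\beta=w$.

Finally, $v^\beta(0)=\beta h$ is strictly increasing in $\beta$ on $(\beta_1,\rho)$. By Proposition \ref{prop_crit}, this forces $\beta_*\le\beta_1$.
\end{proof}

The case $q\le\mu$ shows that the restriction on $q$ in Theorem \ref{thm_gap}(1) cannot be dropped.

\subsection{A numerical example}
Take $c=2.2$, $\lambda=2.1$ and $q=r=0.5$. Then $\rho=R=1/2$, $h=11/13$ and $\beta_*=13/30$. Each of the two pure problems is solved by a barrier strategy, by \cite{Loeffen} and \cite{NPYY}.

Let $\beta=0.48$, a value for which no continuous dividends would be paid in the dual model. We find $d\approx6.649$ and $v^\beta(0)\approx0.406$, whereas $u(0)=\beta_*h\approx0.367$. So every strategy $\pi_{a,\infty}$ loses at least $9\%$ of the value at $x=0$. Every $\pi_{a,b}$ with $b<\infty$ loses a fraction tending to $1-\beta/\rho=4\%$ as $x\to\infty$.

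\appendix

\section{Proof of Lemma \ref{lem_est}}\label{app_est}

Write $X$ as the sum of a drift, the jumps of modulus at least $1$, and a square-integrable martingale. Let $Y_1$ be the total variation of the first two parts on $[0,\ee]$, and let $Y_2$ be the maximal modulus of the third on $[0,\ee]$. Then $X^*\le Y_1+Y_2$. By integrability and Doob's inequality, $\E Y_1\le C/\delta$ and $\E Y_2^2\le C/\delta$ for a constant $C$ depending only on $X$. Since $\E S\le\E X^*$ and $(Y_2-y)^+\le Y_2^2/y$, we obtain \eqref{upper}.

Let $\zeta:=\inf\{t:|X(t)|>\varepsilon\}$, which is a.s.\ positive. Then $\p(X^*\le\varepsilon)=\p(\ee<\zeta)$ is positive and nondecreasing in $\delta$. A jump smaller than $-(x+2\varepsilon)$ during $[0,\zeta]$ can occur only at $\zeta$, and it takes $X$ below $-(x+\varepsilon)$. By the compensation formula,
\[
\p(I>x+\varepsilon)\ge\oPi(x+2\varepsilon)\,\E\int_0^\zeta e^{-\delta t}\diff t=\frac1\delta\,\oPi(x+2\varepsilon)\,\p(\ee<\zeta).
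\]
Multiplying by $\varepsilon$ gives \eqref{lower}. \qed

\section{Log-convexity of the tail of $I$}\label{app_dfr}

We show that if $\oPi$ is log-convex, then so is $1-F$ on $(0,\infty)$. The zero function is counted as log-convex. Passing log-convexity through the ladder heights is a known device in the spectrally negative case; see \cite{KRS,LR}. We use the theorem of Shanthikumar \cite{Sh}: a geometric sum of i.i.d.\ nonnegative random variables with log-convex survival function again has a log-convex survival function.

First let $X$ be compound Poisson without drift, and let $\tau$ be its first passage time below zero. By the compensation formula,
\[
\p(\tau<\ee,\,-X(\tau)>y)=\E\int_0^\tau e^{-\delta t}\,\oPi(X(t)+y)\,\diff t,\qquad y>0.
\]
This is log-convex in $y$ by H\"older's inequality. By the strong Markov property, $I$ is a geometric sum of copies of $-X(\tau)$ conditioned on $\{\tau<\ee\}$. The possibility of an empty sum only multiplies the tail by a constant. So the claim holds in this case.

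Now let $\mathcal C$ be the class of weak limits of driftless compound Poisson processes with log-convex $\oPi$. It is closed under weak limits. It is also closed under independent sums, because sums of log-convex functions are log-convex. It contains each of the following.
\begin{itemize}
\item Positive drifts, as limits of small positive jumps.
\item Negative drifts, as limits of small negative exponential jumps.
\item Brownian motions, as limits of small two-sided exponential jumps.
\item The compensated positive jumps of $X$, by truncation.
\item The compensated negative jumps of $X$, by using the bounded log-convex tails $\oPi(\cdot+1/n)$.
\end{itemize}
Hence $X\in\mathcal C$.

For L\'evy processes, convergence in law at time $1$ implies convergence in the Skorokhod topology \cite[Corollary VII.3.6]{JS}. So the corresponding variables $I$ converge in law. The log-convexity inequality passes to the limit at continuity points of $F$, and then holds everywhere by right-continuity. \qed

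\end{document}
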